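\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}

\title{A cascade of thresholds for broadcasting on\\ sparsely observed uniform recursive trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov chain with finitely many states and positive transition probabilities is broadcast from the root of a uniform random recursive tree on $n+1$ vertices. One sees the unlabeled tree, but the state of each vertex, or of each leaf, only with probability $n^{-\gamma}$. For every such chain and every $\gamma>0$ outside an explicit finite set, we determine what can be learned about the state of the root. The observation is asymptotically equivalent to seeing, at every vertex, the block of its state in a certain lumpable partition. As $\gamma$ decreases, this partition is refined at finitely many sharp thresholds. If the second largest modulus $\lambda$ of an eigenvalue is nonzero, the first threshold is the Kesten--Stigum value $\lambda^2$. The later thresholds are not determined by the spectrum. We compute all of them by a finite recursion in linear algebra. For the symmetric binary channel with flip probability $q\notin\{0,1/2,1\}$, the optimal error drops from $1/2$ to that of the fully observed tree when the exponent of the number of observed leaves crosses $4q(1-q)$.

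\medskip\noindent
\textbf{Keywords:} broadcasting problem, uniform attachment, Kesten--Stigum threshold, lumpable Markov chains.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{The broadcasting problem with sampled states}

Let $T_n$ be the uniform random recursive tree on $\{0,1,\ldots,n\}$, in which each $i\ge1$ picks its parent uniformly from $\{0,\ldots,i-1\}$. Let $S$ be a set of $r\ge2$ states and let $M$ be a stochastic matrix on $S$. \emph{Throughout the paper, $M$ is fixed and known, and all its entries are positive.} The root has a state $\sigma_0\in S$. Each child $i$ of a vertex in state $a$ draws its state $\sigma_i$ independently from $M(a,\cdot)$. The task is to infer $\sigma_0$ after the vertex labels have been erased, so that the position of the root is unknown too.

Addario-Berry, Devroye, Lugosi, and Velona \cite{ADLV} introduced this problem for two states, with a flip probability $q$ on every edge. They showed that one can beat a coin toss for every $q<1$, and that the leaves suffice for this unless $q=1/2$. So, unlike in the classical theory on regular trees, there is no critical level of noise. The reason is that some observed vertices lie within a bounded distance of the root.

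The classical question is whether many distant and individually useless observations can together reveal the root. To ask it on $T_n$, we \emph{sample} each vertex independently with a small probability $\eps$. In the \emph{vertex problem}, the observation $O_n$ consists of the unlabeled tree, the set of sampled vertices, and their states. In the \emph{leaf problem}, only the states of the sampled leaves are included. In both cases, $P_{n,a}$ is the law of $O_n$ given $\sigma_0=a$. We take $\eps=n^{-\gamma+o(1)}$, so that about $n^{1-\gamma}$ states are seen.

The answer involves partitions of $S$. A partition $\cP$ is \emph{lumpable} \cite{KeSn} if, for all blocks $B,C$, the probability $M(a,C)$ is the same for all $a\in B$. We denote it by $M(B,C)$. The blocks of the states are then themselves broadcast by a Markov chain. We write $O_n^{\cP}$ for the unlabeled tree together with the block of \emph{every} vertex.

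\subsection{Main results}

Our main result is the phase diagram of the problem for an arbitrary positive matrix.

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
Let $M$ have positive entries. The recursion of Section \ref{sec:recursion} produces an integer $0\le J\le r-1$, numbers
\[
\infty=\gamma_0>\gamma_1>\cdots>\gamma_J>\gamma_{J+1}=0,
\]
and lumpable partitions $\cP_0=\{S\},\cP_1,\ldots,\cP_J$, each strictly finer than the one before, with the following property. Let $\eps=n^{-\gamma+o(1)}$ with $\gamma_{j+1}<\gamma<\gamma_j$. Then, in both the vertex problem and the leaf problem:
\begin{enumerate}
\item If $a$ and $b$ lie in the same block of $\cP_j$, then $\tv(P_{n,a},P_{n,b})\to0$. This remains true if the position of the root is revealed.
\item If they lie in different blocks, then $\liminf_n\tv(P_{n,a},P_{n,b})>0$. If the position of the root is revealed, the distance tends to $1$.
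\end{enumerate}
\end{theorem}
\end{tcolorbox}

With a hidden root, some error is unavoidable even when all states are seen. The next theorem identifies the information in the sample exactly. In particular, between two consecutive thresholds, polynomially many more observations bring no improvement.

\begin{tcolorbox}
\begin{theorem}\label{thm:equiv}
Under the assumptions of Theorem \ref{thm:main}, each of $O_n$ and $O_n^{\cP_j}$ can be simulated from the other, without knowledge of $\sigma_0$, with a total variation error that tends to zero for every value of $\sigma_0$. Hence, for every prior on $\sigma_0$, the optimal probabilities of error based on $O_n$ and on $O_n^{\cP_j}$ differ by $o(1)$.
\end{theorem}
\end{tcolorbox}

The two ends of the cascade are easy to describe. Let $\lambda$ be the largest modulus of an eigenvalue of $M$ other than $1$.

\begin{tcolorbox}
\begin{theorem}\label{thm:ends}
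Let $M$ have positive entries.
\begin{enumerate}
\item If $\lambda=0$, then $J=0$. Otherwise $\gamma_1=\lambda^2$, and $\cP_1$ is the coarsest lumpable partition on whose blocks all generalized right eigenvectors with eigenvalue of modulus $\lambda$ are constant.
\item If $M$ is invertible, then $\cP_J$ is the partition into singletons.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

Thus the second eigenvalue always decides at which exponent information first appears. When $\cP_1$ consists of singletons, as for the Potts channel with $\lambda\neq0$ and any number of colors, all the information appears at once.

For instance, take the model of \cite{ADLV} with $q\in(0,1)\setminus\{1/2\}$, and sample about $n^\alpha$ leaves, where $\alpha<1$. If $\alpha<4q(1-q)$, the optimal error tends to $1/2$. If $\alpha>4q(1-q)$, it is within $o(1)$ of the optimal error when all $n+1$ bits are seen.

The later thresholds come from a different mechanism. Once the blocks of the old vertices are known, the remaining information travels through the chain \emph{conditioned on the blocks}, which may forget much more slowly than $M$. The following examples are verified in Section \ref{sec:examples}.

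\begin{example}\label{ex:kimura}
In Kimura's model of nucleotide substitution \cite{Kimura}, $S=\{\pm1\}^2$, and a child of $(x,y)$ has state $(x\xi,y\zeta)$, where $(\xi,\zeta)$ has full support on $S$. Let $\alpha=\EXP\xi$, $\beta=\EXP\zeta$, and $\beta'=\EXP\xi\zeta$ satisfy $|\alpha|>|\beta|\ge|\beta'|$ and $\beta\ne0$. The first coordinate is revealed at $\gamma_1=\alpha^2$ and the second at $\gamma_2$, where
\[
\frac1{\gamma_2}=\frac1{\alpha^2}+\left(1-\frac{\beta^2}{\alpha^2}\right)\left(\beta^2+\frac{(\beta'-\alpha\beta)^2}{1-\alpha^2}\right)^{-1}.
\]
This exceeds the spectral guess $\gamma_2=\beta^2$ unless $\xi$ and $\zeta$ are independent.
\end{example}

\begin{example}\label{ex:nil}
On $S=\{\pm1\}^2$, let $M((x,y),(x',y'))=(1+\alpha xx'+\beta xyy')/4$, where $\alpha,\beta>0$ and $\alpha+\beta<1$. The eigenvalues are $1,\alpha,0,0$ for every $\beta$. The law of the state of a single vertex at depth two or more does not depend on the second coordinate of the root. Nevertheless, this coordinate is revealed at the threshold given by
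\[
\frac1{\gamma_2}=\frac1{\alpha^2}+\frac{1-\alpha^2}{\beta^2}~.
\]
So the spectrum does not determine the phase diagram.
\end{example}

We do not treat the critical values $\gamma=\gamma_j$, matrices with zero entries, or preferential attachment.

Section \ref{sec:thresholds} constructs the thresholds. Section \ref{sec:yule} reduces Theorems \ref{thm:main} and \ref{thm:equiv} to two statements on Yule trees. These are proved in Section \ref{sec:positive}, where we build the estimators, and in Section \ref{sec:negative}, where we show that nothing more can be learned.

\subsection{Related work}

The work that followed \cite{ADLV} has concentrated on two colors and on the majority rule. See Desmarais, Holmgren, and Wagner \cite{DHW}, Althaus, Hartung, and Steiner \cite{AHS}, Kardas, Shneer, and Wachtel \cite{KSW}, and, for recursive dags, Briend, Devroye, and Lugosi \cite{BrDL}. Locating the root itself is the subject of Bubeck, Devroye, and Lugosi \cite{BuDL}.

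On the $d$-ary tree, reconstruction from a distant generation is possible if $d\lambda^2>1$, by the work of Kesten and Stigum \cite{KS}. This bound is sharp for the symmetric binary channel. For that channel, Evans, Kenyon, Peres, and Schulman \cite{EKPS} give bounds on arbitrary rooted trees, and these already point to the exponent $4q(1-q)$. Recent preprints \cite{OAI} establish sharpness for the symmetric three-state and ferromagnetic four-state channels. The bound is not sharp in general, as shown by Mossel \cite{Mossel} and Sly \cite{Sly}, and \cite{Mossel} contains reconstructible channels with $\lambda=0$. We know of no formula for the threshold of a general channel on a regular tree.

The closest earlier result is that of Janson and Mossel \cite{JM}. Proving a conjecture of Mossel and Peres \cite{MP}, they showed that the second eigenvalue governs reconstruction on trees of bounded degree when the observations are sufficiently noisy. For positive matrices, their result covers erasures. The identity $\gamma_1=\lambda^2$ is the counterpart of their theorem. Section \ref{sec:negative} starts from their $\chi^2$-type discrepancy, and uses their convexity and tensorization arguments. They need only the size of this discrepancy. To go past the first threshold, we follow its exponential order separately in each direction.

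A succession of transitions, in which learned components help to learn others, also occurs for message passing in Gaussian multi-index models. It is the ``grand staircase'' of Troiani, Dandi, Defilippis, Zdeborov\'a, Loureiro, and Krzakala \cite{Troiani}. Those thresholds are computational, whereas ours apply to all estimators. Finally, blocks are recovered exactly in our setting because the root has an unbounded number of children. Fan and Roch \cite{FR} showed that dense branching near the root governs consistent reconstruction on trees of bounded height.

\section{The thresholds -- proof of Theorem \ref{thm:ends}}\label{sec:thresholds}

Let $F=\R^S$, with the pointwise product and the Euclidean norm $|\cdot|$. Functions are column vectors and signed measures are row vectors. We write $\mu_B$ for the restriction of a measure $\mu$ to $B$. A subalgebra of $F$ that contains the constants is the set of functions constant on the blocks of some partition. It is invariant under $M$ exactly when that partition is lumpable.

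\subsection{The chain conditioned on its blocks}

Fix a lumpable partition with algebra $A$. For blocks $B,C$, define
\[
N_{BC}f=M(B,C)^{-1/2}\,\IND_B\,M(\IND_Cf)~.
\]
For a word $w$ whose letters are pairs of blocks, $N_w$ is the corresponding product of these operators. A \emph{module} is a subspace $W\supseteq A$ of $F$ with $AW\subseteq W$ and $MW\subseteq W$. Modules are invariant under every $N_{BC}$.

For modules $U\subseteq W$, identify $W/U$ with the orthogonal complement $W\ominus U$, and let $\|N_w\|_{W/U}$ be the Hilbert--Schmidt norm of the induced map. Set
\[
\rad(W/U)=\lim_{k\to\infty}\Big(\sum_{|w|=k}\|N_w\|_{W/U}^2\Big)^{1/k}.
\]
The sum equals $\operatorname{tr}\Phi^k(\mathrm{Id})$, where $\Phi(X)=\sum_{B,C}N_{BC}XN_{BC}^{\mathsf T}$ acts on matrices over $W/U$. Since $\Phi$ is completely positive, $\rad(W/U)$ is its spectral radius.

\begin{lemma}\label{lem:rates}
\begin{enumerate}
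\item[(a)] For modules $U\subseteq V\subseteq W$, one has $\rad(W/U)=\max\{\rad(W/V),\rad(V/U)\}$.
\item[(b)] For $\rho>0$, there is a smallest module $W[\rho]\subseteq W$ with $\rad(W/W[\rho])<\rho$. Put $W[0]=W$. If $V\subseteq W$, then $V[\rho]\subseteq W[\rho]$. For all modules, $(V+W)[\rho]=V[\rho]+W[\rho]$.
\item[(c)] Let $W\ne A$, and let $W=U_0\supsetneq\cdots\supsetneq U_{m+1}=A$ be the distinct modules $W[\rho]$. For $i\le m$, there is a largest $\rho_i$ with $W[\rho_i]=U_i$. Moreover, $\rad(W/U_{i+1})\le\rho_i$ and $\rho_m=\rad(W/A)$.
\end{enumerate}
\end{lemma}

We call $\rho_0,\ldots,\rho_m$ the \emph{rates} of $W$.

\begin{proof}
(a) On $W/U$ the operators are block triangular, with diagonal blocks acting on $V/U$ and $W/V$. This gives one inequality. The off-diagonal block of a word of length $k$ is a sum of $k$ products, each made of a word on $V/U$, one letter, and a word on $W/V$. The Cauchy--Schwarz inequality and summation over words give the other.

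(b) The smallest module exists because $W/(U\cap U')$ embeds in $W/U\oplus W/U'$. Monotonicity holds because $V/(V\cap W[\rho])$ embeds in $W/W[\rho]$. The last claim then follows because $(V+W)/(V[\rho]+W[\rho])$ is a quotient of $V/V[\rho]\oplus W/W[\rho]$.

(c) The module $W[\rho]$ decreases with $\rho$, and equals $A$ exactly when $\rho>\rad(W/A)$. The inequality that defines it is strict, so it does not change when $\rho>0$ is lowered slightly. Thus $\rho_i$ exists. For $\rho$ slightly above $\rho_i$, we have $W[\rho]=U_{i+1}$, and so $\rad(W/U_{i+1})<\rho$.
\end{proof}

\subsection{The recursion}\label{sec:recursion}

Here is the idea behind the construction. Write $\eps=e^{-L}$, and consider a vertex with about $e^{\tau L}$ descendants. Say that $f$ costs $g$ if the value of $f$ at this vertex has an unbiased estimator with second moment about $e^{gL}$. Costs add when independent estimators are multiplied. As $\tau$ grows, costs on $W[\rho]$ fall at speed $\rho$. When a cost reaches zero, the partition is refined and the speeds change.

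\begin{definition}
A \emph{cost} is a function $c:F\to[0,1]$ that vanishes on the constants and satisfies, for all $f,f'\in F$ and $x,y\in\R$,
\begin{equation}\label{eq:cost}
c(xf+yf')\le\max\{c(f),c(f')\},\qquad c(Mf)\le c(f),\qquad c(ff')\le c(f)+c(f')~.
\end{equation}
\end{definition}

Let $c$ be a cost and put $F_g=\{f:c(f)\le g\}$. Then $A=F_0$ is an $M$-invariant algebra, so it defines a lumpable partition. The sets $F_g$ are nested modules for this partition. In particular, $c$ takes at most $r$ values.

A \emph{generator} is a triple $(F_g[\rho],g,\rho)$, where $g$ is a positive value of $c$ and $\rho$ is a rate of $F_g$. There are finitely many generators. A \emph{term} is a triple obtained from generators by zero or more applications of the operation
\[
(X,g,\rho),\ (X',g',\rho')\ \longmapsto\ (\langle XX'\rangle,\ g+g',\ \rho+\rho')~,
\]
where $\langle XX'\rangle$ is the smallest module containing all products $ff'$ with $f\in X$ and $f'\in X'$. By \eqref{eq:cost}, every term $(X,g,\rho)$ satisfies $X\subseteq F_g$. Its \emph{weight at time $t$} is $g-\rho t$. Let
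\[
\Delta(c)=\min\{g/\rho:\ (X,g,\rho)\text{ is a generator with }\rho>0\}\in(0,\infty]~.
\]
For finite $t\in[0,\Delta(c)]$, all weights are nonnegative, and only finitely many distinct weights lie below any given bound. Define
\begin{equation}\label{eq:ct}
c^t(f)=\min\Big\{h\ge0:\ f\in A+\sum_{\text{terms with }g-\rho t\le h}X\Big\}~.
\end{equation}
Each $F_g\neq A$ is the module of a generator, so $c^t\le c^0=c$. Since the terms are closed under products, $c^t$ is a cost. It is nonincreasing in $t$.

Suppose that $\Delta=\Delta(c)<\infty$. The zero set of $c^\Delta$ is then the smallest $M$-invariant algebra that contains $A$ and the generators of weight zero at time $\Delta$. It is strictly larger than $A$.

\begin{definition}\label{def:rec}
Let $\tau_0=0$, and let $c_0$ equal $0$ on the constants and $1$ elsewhere. As long as $\Delta(c_j)<\infty$, put
\[
\tau_{j+1}=\tau_j+\Delta(c_j),\qquad c_{j+1}=c_j^{\Delta(c_j)}.
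\]
Let $J$ be the first index with $\Delta(c_J)=\infty$, and put $\tau_{J+1}=\infty$. Let $A_j$ be the zero set of $c_j$, let $\cP_j$ be its partition, and let $\gamma_j=1/\tau_j$.
\end{definition}

The dimension of $A_j$ increases at each step, so $J\le r-1$.

In \eqref{eq:ct}, products are formed only at time $t$. One could also form a product at an earlier time and then let it improve at its own rate. The next lemma shows that nothing is gained this way. It is the reason why the recursion gives the exact thresholds.

\begin{lemma}\label{lem:semigroup}
Let $0\le u\le t\le\Delta(c)$ with $t<\infty$, and let $W=\{f:c^u(f)\le h\}$ for some $h\geq 0$. If $\rho\ge0$ and $W[\rho]\ne A$, then $c^t\le h-\rho(t-u)$ on $W[\rho]$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:rates}(b), $W[\rho]$ is the sum of the modules $X[\rho]\ne A$, over terms $(X,g,\rho')$ with $g-\rho'u\le h$. Fix such a term. If $\rho'\ge\rho$, then on $X$,
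\[
c^t\le g-\rho't\le h-\rho(t-u)~.
\]
If $\rho'<\rho$, we use $X[\rho]\subseteq F_g[\rho]$. The latter is the module of a generator whose parameters satisfy $g''\le g$ and $\rho''\ge\rho$. So on $X[\rho]$,
\[
c^t\le g-\rho t\le h+\rho'u-\rho t\le h-\rho(t-u)~.\qedhere
\]
\end{proof}

\subsection{The ends of the cascade and some examples}\label{sec:examples}

\begin{proof}[Proof of Theorem \ref{thm:ends}]
For the trivial partition, the only operator is $N_{SS}=M$, and $\rad(W/U)$ is the squared spectral radius of $M$ on $W/U$. For $0<\rho\le1$, the module $F[\rho]$ is therefore spanned by the real and imaginary parts of the generalized eigenvectors whose eigenvalues have modulus at least $\sqrt\rho$. Hence $\Delta(c_0)=\lambda^{-2}$. If $\lambda>0$, the only generator of weight zero at that time is $(F[\lambda^2],1,\lambda^2)$. This proves the first part.

At the last step all rates vanish, so $\rad(F/A_J)=0$. Then $\Phi$ is nilpotent, and $N_w=0$ on $F/A_J$ for all long words. Since $M=\sum_{B,C}M(B,C)^{1/2}N_{BC}$, the matrix $M$ is nilpotent on $F/A_J$. If $M$ is invertible, this forces $A_J=F$.
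\end{proof}

In Example \ref{ex:kimura}, the functions $x,y,xy$ are eigenvectors with eigenvalues $\alpha,\beta,\beta'$. Thus $\tau_1=\alpha^{-2}$, the algebra $A_1$ is spanned by $1$ and $x$, and $c_1=1-\beta^2/\alpha^2$ outside $A_1$. The two functions $y\IND_C$ form a basis of $F/A_1$. Identifying a block with its value of $x$, we have
\[
N_{BC}(y\IND_C)=\PROB\{\xi=BC\}^{1/2}\,\EXP[\zeta\mid\xi=BC]\;y\IND_B~.
\]
Therefore $\rad(F/A_1)=\EXP\big[\EXP[\zeta\mid\xi]^2\big]=\beta^2+(\beta'-\alpha\beta)^2/(1-\alpha^2)$, which gives $\tau_2$.

In Example \ref{ex:nil}, $Mx=\alpha x$, $My=\beta xy$, and $M(xy)=0$. So $\tau_1$ and $A_1$ are as before, but $c_1=1$ outside $A_1$. Now $N_{BC}(y\IND_C)=\pm\frac\beta2M(B,C)^{-1/2}y\IND_B$ with $M(B,C)=(1\pm\alpha)/2$. This gives $\rad(F/A_1)=\beta^2/(1-\alpha^2)$.

Products can even change the order in which functions are learned. Consider the random walk on the group $\{\pm1\}^3$ for which the characters $x,y,z,xy,xz,yz,xyz$ have eigenvalues $\alpha,\beta,\beta,\alpha\beta,\alpha\beta,\beta',-\beta'$. Take $\alpha=0.1$, $\beta^2=0.99\alpha^2$, and $\beta'^2=0.95\alpha^2$. When $x$ is learned, $y$ and $z$ cost $0.01$. Their product therefore costs $0.02$, although its own eigenvalue would give $0.05$. By the computation for Example \ref{ex:kimura}, the new rates are $\beta^2$ for $y$ and $z$, and $2\beta'^2/(1-\alpha)>2\beta^2$ for $yz$. So $yz$ is learned strictly before $y$ and $z$, despite its smaller eigenvalue.

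\section{Reduction to Yule trees -- proof of Theorems \ref{thm:main} and \ref{thm:equiv}}\label{sec:yule}

\subsection{Two statements on Yule trees}

In a Yule process, every vertex produces children at rate one. The \emph{age} of a vertex is the time since its birth. The \emph{Yule tree of age $s$} is the tree present when the root has age $s$. The ages of the root's children form a Poisson process of rate one on $[0,s]$. Given these ages, a child of age $u$ is the root of an independent Yule tree of age $u$.

We broadcast and sample on this tree as before. In the next two propositions, the root and all ages are visible.

\begin{proposition}\label{prop:all}
Let $0<\gamma<\gamma_j$. There is a $\delta_0>0$ such that the following holds for the Yule tree of age $s$ with $\eps\ge e^{-\gamma s}$. For every root state, its $\cP_j$-block can be found with probability tending to one as $s\to\infty$. The only states needed are those of the sampled leaves in the subtrees of the root's children of age at most $(1-\delta_0)s$.
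\end{proposition}

\begin{proposition}\label{prop:nothing}
Let $\gamma>\gamma_{j+1}$ and $\eps\le e^{-\gamma s}$. Observe the Yule tree of age $s$, the sample, and the states of all sampled vertices other than the root. For two root states in the same block of $\cP_j$, the total variation distance between the laws of this observation tends to zero as $s\to\infty$.
\end{proposition}

The proofs are deferred to Sections \ref{sec:positive} and \ref{sec:negative}. For the rest of this section, $\eps=n^{-\gamma+o(1)}$ with $\gamma_{j+1}<\gamma<\gamma_j$, and blocks are those of $\cP_j$.

\begin{lemma}\label{lem:transfer}
Fix integers $0\le x\le\ell$. Let $H$ be a set of strict descendants of $x$, determined by $T_n$, that contains the subtrees of all children of $x$ with label above $\ell$. Let $Q_{x,a}$ be the conditional law of the observed states in $H$, given $T_n$, the sample, and $\sigma_x=a$. Then, in both problems, $\tv(Q_{x,a},Q_{x,b})$ tends in probability to $0$ if $a,b$ are in the same block, and to $1$ otherwise.
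\end{lemma}

\begin{proof}
Realize $T_n$ as a Yule process stopped at the birth time $t_n$ of vertex $n$. Then $t_n/\log n\to1$ almost surely. Given $T_n$, its states are independent of the birth times and of the future of the process. So we may condition on the whole process in the definition of $Q_{x,a}$. Let $\delta>0$ be small.

Suppose that $a,b$ are in the same block, and put $s=(1+\delta)\log n$. With probability tending to one, $H$ lies in the Yule tree of age $s$ started by $x$. Consider the distance between the two conditional laws of all sampled states below $x$ in that tree. Its expectation is the distance in Proposition \ref{prop:nothing}, because the tree and the sample have the same law under $a$ and $b$. It tends to zero if $\gamma/(1+\delta)>\gamma_{j+1}$.

Suppose next that the blocks differ, and put $s=(1-\delta)\log n$. In the Yule tree of age $s$ started by $x$, \emph{keep} a leaf if it is sampled and has no child during a further time $2\delta\log n$. Leaves are kept independently with probability $\eps n^{-2\delta}$. Proposition \ref{prop:all} applies to the kept leaves if $(\gamma+2\delta)/(1-\delta)<\gamma_j$. With probability tending to one,
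\[
t_x+s\le t_n\le t_x+s+2\delta\log n\qquad\text{and}\qquad t_\ell<t_x+\delta_0s~.
\]
On this event, all leaves used by the estimator of that proposition are sampled leaves of $T_n$ that lie in $H$. Its conditional probabilities of error tend to zero in probability, which proves the claim.
\end{proof}

\subsection{The hidden root}

\begin{proof}[Proof of Theorem \ref{thm:equiv}]
Fix $\kappa\in(0,1/2)$. Call an edge \emph{central} if its removal leaves at least $\kappa(n+1)$ vertices on each side. An edge between two central edges is central. So the endpoints of the central edges form a subtree, possibly empty, which we call the \emph{core}. It is determined by the unlabeled tree.

Let $\ell=\lceil\kappa^{-3}\rceil$. Let $E$ be the event that $\{0,1\}$ is central, the core lies in $\{0,\ldots,\ell\}$, and none of $0,\ldots,\ell$ is sampled. Write $n_x$ for the size of the subtree of $x$. By the P\'olya urn description of these sizes, $n_1$ is uniform on $\{1,\ldots,n\}$, and
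\[
\EXP\, n_x(n_x+1)=\frac{2(n+1)(n+2)}{(x+1)(x+2)}\le2\left(\frac{n+1}{x+1}\right)^2.
\]
Every core vertex has $n_x\ge\kappa(n+1)$. Markov's inequality gives
\[
\limsup_{n\to\infty}\PROB\{E^c\}\le2\kappa+\sum_{x>\ell}\frac2{\kappa^2(x+1)^2}\le4\kappa~.
\]

For $x$ in the core, let $H_x$ consist of the other vertices in the component of $x$ after the central edges are deleted. On $E$, this component hangs below $x$, and Lemma \ref{lem:transfer} applies to $H_x$. The laws $Q_{x,a}$ can then be computed from the unlabeled tree and the sample. Given the states in the core, the observed states have law $\bigotimes_xQ_{x,\sigma_x}$.

Let $Z_n$ consist of the unlabeled tree, the sample, and the blocks of the core vertices. We pass between the observations as follows.
\begin{itemize}
\item From $O_n$ to $Z_n$: at each core vertex $x$, take the block of a maximum likelihood state for the family $(Q_{x,a})_{a\in S}$.
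\item From $Z_n$ to $O_n$: pick any state $a$ in the block of $x$, and draw the observed states in $H_x$ from $Q_{x,a}$.
\item From $O_n^{\cP_j}$ to $Z_n$: draw a sample and forget the blocks outside the core.
\item From $Z_n$ to $O_n^{\cP_j}$: broadcast the blocks outward from the core.
\end{itemize}
On $E$, the last two maps are exact. The first two have error $o(1)$ by Lemma \ref{lem:transfer}, since the core has at most $\ell+1$ vertices. So each map has error at most $4\kappa+o(1)$. Now let $\kappa\to0$ slowly with $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The root is sampled with probability $o(1)$. So Lemma \ref{lem:transfer} with $x=0$ gives both statements for a revealed root. Hiding the root can only decrease the distance. It remains to treat a hidden root and states in different blocks $B,C$.

By Theorem \ref{thm:equiv}, we may observe $O_n^{\cP_j}$. As in \cite{ADLV}, we look at a centroid, chosen at random if there are two. Let $D$ be its depth and let $\overline M$ be the transition matrix of the blocks. The two laws of the block of the centroid differ by $(\delta_B-\delta_C)\,\EXP\overline M^D$.

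The law of the unrooted tree is unchanged when the labels $0$ and $1$ are swapped. Hence $D$ is the sum of the distance $D'$ from the centroid to $\{0,1\}$ and an independent fair Bernoulli variable. The difference of the laws is thus $\mu\,\EXP\overline M^{D'}$, where $\mu=(\delta_B-\delta_C)(\mathrm{Id}+\overline M)/2$. Here $\mu\ne0$, because a positive stochastic matrix does not have the eigenvalue $-1$.

Moon \cite{Moon} showed that the root is a centroid with probability tending to $1-\log2$, and the centroid is unique with probability tending to one \cite{ADLV}. So $\PROB\{D'=0\}\to2(1-\log2)$, and
\[
\big\|\mu\,\EXP\overline M^{D'}\big\|_1\ge\big(2\PROB\{D'=0\}-1\big)\|\mu\|_1\longrightarrow(3-4\log2)\|\mu\|_1>0~.\qedhere
\]
\end{proof}

\section{Reconstruction from sampled leaves -- proof of Proposition \ref{prop:all}}\label{sec:positive}

\subsection{Unbiased estimators}

In this section $\eps=e^{-L}$, and only the states of sampled leaves are seen. We write $\EXP_a$ for expectation given that the root has state $a$.

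For a bounded set $I$ of ages, an \emph{$I$-statistic} is a function of what is observed in the subtrees of those children of the root whose ages lie in $I$. Its law does not depend on the age of the root, provided that this age is at least $\sup I$. Given the root state, statistics on disjoint sets are independent.

Let $Y$ be a $[0,u]$-statistic, and let $Y(x)$ be its value computed with the child $x$ in place of the root. For a bounded interval $I\subset[u,\infty)$, Campbell's formulas for the sum over children with ages in $I$ give
\begin{equation}\label{eq:campbell}
\EXP_a\sum_xY(x)=|I|\sum_bM(a,b)\,\EXP_bY,\qquad
\var_a\sum_xY(x)=|I|\sum_bM(a,b)\,\EXP_bY^2.
\end{equation}

A statistic $Y$ \emph{estimates} $f$ if $\EXP_aY=f(a)$ for all $a$. Bounds on its moments are always meant for all $a$. Let $V_s(f)$ be the infimum of $\max_a\EXP_aY^2$ over the $[0,s]$-statistics that estimate $f$.

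For a first example, add up $f(\sigma_x)$ over the children $x$ of age at most one that are sampled leaves, and divide by $\eps(1-e^{-1})$. This shows that
\begin{equation}\label{eq:start}
V_1(Mf)=O(e^L)\qquad\text{for every }f\in F~.
\end{equation}

\begin{definition}
The \emph{price} $\pi_\tau(f)\in[0,\infty]$ is the infimum of the $h\ge0$ with the following property. For every $\delta>0$ and all large $L$, each interval $I\subset[(\tau+\delta)L,\infty)$ of length $\delta L$ carries an $I$-statistic that estimates $f$ with second moment at most $e^{(h+\delta)L}$. We say that $f$ is \emph{known at time $\tau$} if these statistics can be chosen with variance at most $\delta$.
\end{definition}

A known function has price zero and stays known at later times. Prices do not increase with $\tau$. Taking $I$ as far to the left as allowed, we see that $\pi_\tau(f)\le h$ implies
\begin{equation}\label{eq:V}
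V_{(\tau+\delta)L}(f)\le e^{(h+\delta)L}\qquad\text{for every $\delta>0$ and all large $L$.}
\end{equation}

\begin{lemma}\label{lem:closure}
\begin{enumerate}
\item[(a)] If \eqref{eq:V} holds with $h\geq 0$, then $\pi_\tau(Mf)\le h$. If $V_{(\tau+\delta)L}(f)=O(1)$ for every $\delta>0$, then $Mf$ is known at time $\tau$.
\item[(b)] The price $\pi_\tau$ satisfies \eqref{eq:cost}. The functions known at time $\tau$ form an $M$-invariant algebra containing the constants.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), add up a nearly optimal estimator of $f$ over the children with ages in $I$, and divide by $\delta L$. By \eqref{eq:campbell}, the result estimates $Mf$ with variance at most $(V_{(\tau+\delta)L}(f)+1)/(\delta L)$.

In (b), invariance under $M$ follows from (a). For linear combinations, combine the estimators. For products, use the definition with a smaller $\delta$ to estimate the two factors on the two halves of $I$, and multiply. By independence, means and second moments both multiply.
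\end{proof}

The main step is the following lemma, which we prove in Section \ref{sec:amplify}.

\begin{lemma}\label{lem:amplify}
Let $A$ be the algebra of a lumpable partition, and suppose that its elements are known at time $\tau$. Let $U=W[\rho]\neq A$, where $W$ is a module and $\rho>0$. Then
\begin{equation}\label{eq:span}
U=A+\sum_B\IND_B\,MU~.
\end{equation}
Suppose also that \eqref{eq:V} holds with $h=g$ for every $f\in U$. Then, for $t\ge0$, we have $\pi_{\tau+t}\le\max\{g-\rho t,0\}$ on $U$. If $g\le\rho t$, the elements of $U$ are known at time $\tau+t$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:all}]
We show by induction that $A_j$ is known at time $\tau_j$ and that $\min\{\pi_{\tau_j},1\}\le c_j$. This is clear for $j=0$. Assume it for some $j<J$. By Lemma \ref{lem:closure}, $c^*=\min\{\pi_{\tau_{j+1}},1\}$ is a cost, and it vanishes on $A_j$.

Let $(X,g,\rho)$ be a generator of $c_j$. We claim that $c^*\le g-\rho\Delta(c_j)$ on $X$. For $\rho=0$, this follows from the induction hypothesis. For $\rho>0$, it follows from Lemma \ref{lem:amplify} once we check \eqref{eq:V} on $X$ with $\tau=\tau_j$ and $h=g$. If $g<1$, this is again the induction hypothesis. If $g=1$, use \eqref{eq:span}, and multiply the estimators of the known functions $\IND_B$ by the independent $[0,1]$-statistics from \eqref{eq:start}.

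Since $c^*$ is a cost, the bound by the weight passes from generators to all terms. Hence $c^*\le c_{j+1}$. By Lemma \ref{lem:amplify}, the generators of weight zero are known at time $\tau_{j+1}$. By Lemma \ref{lem:closure}(b), so is $A_{j+1}$. This completes the induction.

Now put $L=\gamma s$, and thin the sample so that $\eps=e^{-L}$. Choose $\delta_0>0$ with $\gamma\tau_j<1-\delta_0$. For small $\delta$, the interval $((\tau_j+\delta)L,(\tau_j+2\delta)L]$ lies below $(1-\delta_0)s$. For large $s$, it carries estimators of all the $\IND_B$ with variance at most $\delta$. By Chebyshev's inequality, the block with the largest estimate is wrong with probability at most $4r\delta$. As $\delta$ is arbitrary, the proposition follows.
\end{proof}

\subsection{Amplification}\label{sec:amplify}

We first find a norm in which the rate of $U$ shows up in a single generation.

\begin{lemma}\label{lem:norm}
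Let $U=W[\rho]\neq A$ and $0<\rho'<\rho$. There is a Euclidean norm $|\cdot|_*$ on $U^\circ=U\ominus A$ such that every $f\in U^\circ$ can be written as
\begin{equation}\label{eq:decomp}
f=f_0+\sum_{B,C}N_{BC}f_{BC},\qquad f_0\in A,\quad f_{BC}\in U^\circ,\quad \sum_{B,C}|f_{BC}|_*^2\le\frac{|f|_*^2}{\rho'}~.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\rho''\in(\rho',\rho)$. For a linear functional $\mu$ on $U/A$, put
\[
R_m(\mu)=\sum_{k=0}^{m-1}(\rho'')^{-k}\sum_{|w|=k}|\mu N_w|^2.
\]
The functionals with $\sup_mR_m(\mu)<\infty$ form a subspace. It is invariant under $\mu\mapsto\mu N_{BC}$. It is also invariant under $\mu\mapsto\mu_B$, since $\mu_BN_w$ is $\mu N_w$ or $0$ for every nonempty word.

The common kernel $U'\subseteq U$ of these functionals is therefore a module, and $\rad(U/U')\le\rho''$. Lemma \ref{lem:rates}(a) gives $\rad(W/U')<\rho$, so $U'=U$ by minimality.

Thus $R_m(\mu)\uparrow\infty$ for every $\mu\ne0$. By compactness, the divergence is uniform on the unit sphere. For some $m$ and all $\mu$, it follows that
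\[
\sum_{B,C}R_m(\mu N_{BC})=\rho''\big(R_{m+1}(\mu)-|\mu|^2\big)\ge\rho'R_m(\mu)~.
\]
In the norm $R_m^{1/2}$, the map $\mu\mapsto(\mu N_{BC})_{B,C}$ is bounded below by $\sqrt{\rho'}$. Its adjoint is $(f_{BC})\mapsto\sum N_{BC}f_{BC}$, taken modulo $A$. The adjoint is therefore onto, with a right inverse of norm at most $1/\sqrt{\rho'}$ in the dual norm. We take $|\cdot|_*$ to be this dual norm.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:amplify}]
Identity \eqref{eq:span} follows from \eqref{eq:decomp}.

Fix $\delta\in(0,\rho)$ and $\rho'\in(\rho-\delta,\rho)$, and take the norm of Lemma \ref{lem:norm}. Let $\eta\in(0,1)$ be small. Constants $K$ may depend on $M$, $U$, and $\rho'$, but not on $\eta$ or $L$. We write $[a]$ for the block of $a$. Put
\[
I=((\tau+\delta)L,(\tau+2\delta)L],\qquad I'=((\tau+2\delta)L,(\tau+3\delta)L],\qquad u_m=(\tau+3\delta)L+m\eta~.
\]
For large $L$, there are $I$-statistics $D_B$ and $I'$-statistics $D'_B$ that estimate $\IND_B$ with variance at most $\eta$. We use them in place of the true indicators, which keeps all estimators exactly unbiased. If a family $(Z_B)$ is independent of $(D_B)$ given the root state, then
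\begin{equation}\label{eq:select}
\EXP_a\sum_BD_BZ_B=\EXP_aZ_{[a]},\qquad
\EXP_a\Big(\sum_BD_BZ_B\Big)^2\le\EXP_aZ_{[a]}^2+r\eta\sum_B\EXP_aZ_B^2~.
\end{equation}
Indeed, $\sum_B(D_B-\IND_B(a))Z_B$ has mean zero and is uncorrelated with $Z_{[a]}$. The same holds for $(D_B')$.

We construct numbers $v_m$ and estimators $Y_m(f)$ of all $f\in U^\circ$, such that $Y_m(f)$ is a $([0,u_m]\setminus I')$-statistic with second moment at most $v_m|f|_*^2$. Applying \eqref{eq:V} to a basis, we may start with $v_0=e^{(g+2\delta)L}$.

Let $m\ge1$ and $|f|_*=1$, and decompose $f$ as in \eqref{eq:decomp}. For $i<m$, define
\[
X_{B,i}=\sum_CM(B,C)^{-1/2}D'_C\,Y_i(f_{BC})~.
\]
The two factors in each summand are independent, so \eqref{eq:select} gives
\[
\EXP_bX_{B,i}=\frac{f_{B[b]}(b)}{M(B,[b])^{1/2}},\qquad
\EXP_bX_{B,i}^2\le v_i\left(\frac{|f_{B[b]}|_*^2}{M(B,[b])}+K\eta\right).
\]
For $a\in B$, lumpability and \eqref{eq:decomp} now yield
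\begin{equation}\label{eq:gain}
\sum_bM(a,b)\,\EXP_bX_{B,i}^2\le v_i\left(\frac1{\rho'}+K\eta\right).
\end{equation}
For all other $a$, the left-hand side is at most $Kv_i$.

Put $Q_m=\eta\sum_{i<m}1/v_i$. Let $f_0(B)$ be the value of $f_0$ on $B$, and define
\[
Z_B=f_0(B)+\sum_{i<m}\frac1{v_iQ_m}\sum_{\substack{\text{children $x$ with}\\ \text{age in }(u_i,u_{i+1}]}}X_{B,i}(x),\qquad
Y_m(f)=\sum_BD_BZ_B~.
\]
By \eqref{eq:campbell}, $\EXP_aZ_B=f(a)$ for $a\in B$, and $|\EXP_aZ_B|\le K$ for all $a$. By \eqref{eq:campbell} and \eqref{eq:gain}, the variance of $Z_B$ is at most $(1/\rho'+K\eta)/Q_m$ for $a\in B$, and at most $K/Q_m$ otherwise. So \eqref{eq:select} shows that $Y_m(f)$ estimates $f$, and that we may take
\[
v_m=K+\frac{1/\rho'+K\eta}{Q_m}~,
\]
with $K$ independent of $m$. We extend $Y_m$ to all of $U^\circ$ by scaling.

We have $Q_1=\eta/v_0$ and $Q_{m+1}=Q_m+\eta/v_m$. As long as $Q_m\le\eta$,
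\[
\frac{Q_{m+1}}{Q_m}\ge1+\frac{\eta}{1/\rho'+2K\eta}\ge e^{(\rho-\delta)\eta},
\]
provided that $\eta$ was chosen small enough. Since $Q_m$ increases, we get $v_m=O(1+v_0e^{-(\rho-\delta)m\eta})$, uniformly in $m$ and $L$.

Given $\delta'>0$, choose $\delta<\delta'/3$ so small that $2\delta-(\rho-\delta)(t+\delta'-3\delta)\le-\rho t$. Taking $m=\lfloor(t+\delta'-3\delta)L/\eta\rfloor$, we obtain
\[
V_{(\tau+t+\delta')L}(f)=O\big(1+e^{(g-\rho t)L}\big)
\]
for $f\in U^\circ$. The same bound holds on $A$, and hence on $U$. By Lemma \ref{lem:closure}(a), both conclusions hold on $MU$. By \eqref{eq:span} and Lemma \ref{lem:closure}(b), they hold on $U$.
\end{proof}

\section{Nothing more can be learned -- proof of Proposition \ref{prop:nothing}}\label{sec:negative}

Choose $\tau$ with $\max\{\tau_j,1/\gamma\}<\tau<\tau_{j+1}$, and write the age of the root as $\tau L$. Then $\eps\le e^{-(1+\eta)L}$, where $\eta=\gamma\tau-1>0$. Put $s_i=\tau_iL$. In this section, constants $K$ depend only on $M$ and $\tau$.

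\subsection{Revealing the blocks}

We give the observer the $\cP_i$-block of every vertex whose age lies in $[s_i,s_{i+1})$, for every $i$. We will show that the information within blocks then stays exponentially small at all ages.

The \emph{record} of a vertex lists its children with their ages. For a sampled child, it gives the state. For any other child, it gives the revealed block and, recursively, the child's record. Everything below a sampled vertex can be simulated from its state and age. So it suffices to prove the proposition for the record of the root.

Let $p_a^s$ be the law of the record of a vertex of age $s$ in state $a$. It is the law of a Poisson process with intensity $du\,q_a^u$ on $0\le u\le s$, where
\[
q_a^u=\eps\sum_bM(a,b)\,\delta_b+(1-\eps)\sum_bM(a,b)\,\delta_{[b]}\otimes p_b^u~.
\]
Here $[b]$ is the block revealed at age $u$, and the two parts live on disjoint spaces. As $M$ is positive, all densities $dq_a^u/dq_k^u$ are at most $K$.

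For a reference state $k$, define positive semidefinite matrices
\[
G_k^s(a,b)=\int\Big(\frac{dp_a^s}{dp_k^s}-1\Big)\Big(\frac{dp_b^s}{dp_k^s}-1\Big)dp_k^s,\qquad
H_k^u(a,b)=\int\Big(\frac{dq_a^u}{dq_k^u}-1\Big)\Big(\frac{dq_b^u}{dq_k^u}-1\Big)dq_k^u,
\]
and $\Lambda_k^s=\int_0^sH_k^u\,du$. The likelihood ratio of two Poisson processes with equal total intensity is the product of the density over the points. The generating functional of the Poisson process therefore gives
\begin{equation}\label{eq:poisson}
1+G_k^s(a,b)=\exp\big(\Lambda_k^s(a,b)\big)~.
\end{equation}
We regard these matrices as quadratic forms on signed measures.

Fix a stage $i\le j$, and use the blocks and operators of $\cP_i$. Let $A_i^\perp$ be the space of signed measures with mass zero on every block. For $\mu\in A_i^\perp$ and $s\in[s_i,s_{i+1}]$, put
\[
G_s(\mu)=\sum_B\max_{k\in B}G_k^s(\mu_B),\qquad \Lambda_s(\mu)=\sum_B\max_{k\in B}\Lambda_k^s(\mu_B)~.
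\]
For a nonnegative function $\varphi$ on $A_i^\perp$, let $(\Psi\varphi)(\mu)=\sum_{B,C}\varphi(\mu N_{BC})$. The operator $\Psi$ is linear and preserves order. We define $e^{s\Psi}$ by its power series.

Let $u\in[s_i,s_{i+1})$, let $k\in B$, and let $\mu\in A_i^\perp$ be supported on $B$. Using densities with respect to a common dominating measure,
\[
H_k^u(\mu)\le K\eps|\mu|^2+\sum_C\int\frac{\big(\sum_{b\in C}(\mu M)(b)\,p_b^u\big)^2}{\sum_{b\in C}M(k,b)\,p_b^u}~.
\]
The weights $M(k,b)/M(B,C)$, $b\in C$, add up to one. By convexity of $x\mapsto1/x$,
\[
\frac1{\sum_{b\in C}M(k,b)\,p_b^u}\le\frac1{M(B,C)}\sum_{b\in C}\frac{M(k,b)}{M(B,C)}\cdot\frac1{p_b^u}~.
\]
By lumpability, $\mu N_{BC}=M(B,C)^{-1/2}(\mu M)_C$ has mass zero. Hence the integral for $C$ is at most $\max_{b\in C}G_b^u(\mu N_{BC})=G_u(\mu N_{BC})$. Integrating over $u$ and summing over $B$, we obtain for all $\mu\in A_i^\perp$,
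\begin{equation}\label{eq:integral}
\Lambda_s(\mu)\le\Lambda_{s_i}(\mu)+\int_{s_i}^s\big(K\eps|\mu|^2+\Psi G_u(\mu)\big)\,du~.
\end{equation}

\subsection{Comparison with the costs}

For a cost $c$, define
\[
\Gamma_c(\mu)=\sup\big\{e^{-c(f)L}\mu(f)^2:\ \|f\|_\infty\le1\big\}~.
\]
If $c$ vanishes on $A_i$, then \eqref{eq:cost} and $c\le1$ give
\begin{equation}\label{eq:gamma}
e^{-L}|\mu|^2\le\Gamma_c(\mu)\le r|\mu|^2,\qquad \Gamma_c(\mu_B)\le\Gamma_c(\mu),\qquad \Psi\Gamma_c\le K\Gamma_c~.
\end{equation}
During stage $i$, that is, for $s_i\le s\le\min\{s_{i+1},\tau L\}$, we write $\Gamma_s$ for $\Gamma_c$ with $c=c_i^{(s-s_i)/L}$. It is nondecreasing in $s$.

We need two lemmas. The first controls the exponential in \eqref{eq:poisson}, and the second the linear part of \eqref{eq:integral}. All inequalities are between functions on $A_i^\perp$, and all ages belong to stage $i$.

\begin{lemma}\label{lem:nonlinear}
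If $\Lambda_s\le\theta\Gamma_s$ with $\theta\le1$, then $G_s\le\Lambda_s+K\theta^2\Gamma_s$.
\end{lemma}

\begin{lemma}\label{lem:linear}
For $u\le s$, one has $e^{(s-u)\Psi}\Gamma_u\le K(1+s-u)^{r^2}\Gamma_s$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:nothing}]
We show by induction on $i\le j$ that, for large $L$ and throughout stage $i$,
\begin{equation}\label{eq:claim}
\Lambda_s\le L^Ke^{-\eta L}\,\Gamma_s~.
\end{equation}

Consider first $s=s_i$. For $i=0$, we have $\Lambda_0=0$. For $i\ge1$ and $\mu\in A_i^\perp$, each $\mu_B$ belongs to $A_{i-1}^\perp$ and is supported on one block of $\cP_{i-1}$. The cost at the end of stage $i-1$ is $c_i$. So \eqref{eq:claim} at $s_i$ follows from the previous stage and the bound $\Gamma_{c_i}(\mu_B)\le\Gamma_{c_i}(\mu)$.

Put $\theta=e^{-2\eta L/3}$, and suppose that $\Lambda_u\le\theta\Gamma_u$ for all $u\in[s_i,s]$. By \eqref{eq:integral}, \eqref{eq:gamma}, and Lemma \ref{lem:nonlinear},
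\[
\Lambda_{s'}\le\Lambda_{s_i}+\int_{s_i}^{s'}\big(\Psi\Lambda_u+Ke^{-\eta L}\Gamma_u\big)\,du\qquad\text{for }s'\in[s_i,s]~.
\]
Iterate this inequality. The remainder tends to zero because $\Lambda_u(\mu)\le r|\mu|^2$. With Lemma \ref{lem:linear}, we obtain
\[
\Lambda_s\le e^{(s-s_i)\Psi}\Lambda_{s_i}+Ke^{-\eta L}\int_{s_i}^se^{(s-u)\Psi}\Gamma_u\,du\le L^Ke^{-\eta L}\Gamma_s~,
\]
with a constant that does not depend on $s$. For large $L$, this is at most $\theta\Gamma_s/2$.

The entries of $H_k^u$ are bounded. Hence, for $h>0$,
\[
\Lambda_{s+h}(\mu)\le\Lambda_s(\mu)+Kh|\mu|^2\le\big(\theta/2+Khe^L\big)\Gamma_{s+h}(\mu)~.
\]
So the assumption $\Lambda_u\le\theta\Gamma_u$ extends beyond $s$ by a positive amount that does not depend on $s$. It holds at $s_i$, and therefore throughout the stage. This proves \eqref{eq:claim}.

Finally, let $a,b$ be in the same block of $\cP_j$, and let $s=\tau L$. The $\chi^2$-divergence of $p_a^s$ from $p_b^s$ equals $G_b^s(\delta_a-\delta_b)$. By \eqref{eq:claim} and Lemma \ref{lem:nonlinear}, it is at most $K\theta$, which tends to zero. Hence so does the total variation distance.
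\end{proof}

\subsection{Proofs of the two lemmas}

\begin{proof}[Proof of Lemma \ref{lem:nonlinear}]
Let $c$ be the cost that defines $\Gamma_s$. Choose an orthonormal basis $f_1,\ldots,f_r$ of $F$ such that every set $\{c\le g\}$ is spanned by basis vectors. A function $f$ then involves only basis vectors of cost at most $c(f)$. By the Cauchy--Schwarz inequality,
\[
\Gamma_s(\mu)\le r\sum_{l=1}^re^{-c(f_l)L}\mu(f_l)^2.
\]

Fix a block $B$ and $k\in B$. Let $\Lambda$ be the restriction of $\Lambda_k^s$ to $B\times B$, and put $\tilde f_l=f_l-f_l(k)$. The row and column of $\Lambda$ indexed by $k$ vanish. So for every signed measure $\nu$ on $B$,
\[
\Lambda(\nu)=\Lambda\big(\nu-\nu(B)\delta_k\big)\le\theta r\sum_le^{-c(f_l)L}\nu(\tilde f_l)^2.
\]
By Schur's product theorem, entrywise powers preserve the order of positive semidefinite matrices. The $p$-th entrywise power of $\Lambda$ thus satisfies
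\[
\Lambda^{\circ p}(\nu)\le(\theta r)^p\sum_{l_1,\ldots,l_p}e^{-(c(f_{l_1})+\cdots+c(f_{l_p}))L}\,\nu(\tilde f_{l_1}\cdots\tilde f_{l_p})^2\le(4r^2\theta)^p\,\Gamma_s(\nu)~.
\]
In the last step we used that each product has supremum norm at most $2^p$, and cost at most the sum of the costs of its factors.

By \eqref{eq:poisson}, $G_k^s(\nu)=\sum_{p\ge1}\Lambda^{\circ p}(\nu)/p!\le\Lambda(\nu)+K\theta^2\Gamma_s(\nu)$. Take $\nu=\mu_B$, maximize over $k$, sum over $B$, and use \eqref{eq:gamma}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:linear}]
Let $c$ and $c'$ be the costs that define $\Gamma_u$ and $\Gamma_s$, and put $v=s-u$. Write $|\mu|_W$ for the norm of the orthogonal projection of $\mu$ on a subspace $W$. Then
\[
\Gamma_u(\mu)\le r\sum_he^{-hL}\,|\mu|^2_{\{c\le h\}}~,
\]
where $h$ runs over the at most $r$ values of $c$. Fix $h$ and put $W=\{c\le h\}$. We may assume that $W\ne A_i$, since $\mu\in A_i^\perp$.

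Let $U_l$ and $\rho_l$ be the modules and rates of $W$ from Lemma \ref{lem:rates}(c). Let $\mu_l$ be the projection of $\mu$ on $U_l\ominus U_{l+1}$. As functionals on $W$, we have $\mu=\sum_l\mu_l$, and $\mu_l$ vanishes on $U_{l+1}$. Therefore
\[
|\mu N_w|_W^2\le r\sum_l|\mu|_{U_l}^2\,\|N_w\|^2_{W/U_{l+1}}~.
\]
Multiply by $v^{|w|}/|w|!$ and sum over all words. This gives
\[
\big(e^{v\Psi}|\cdot|_W^2\big)(\mu)\le r\sum_l|\mu|_{U_l}^2\operatorname{tr}e^{v\Phi_l}(\mathrm{Id})~,
\]
where $\Phi_l$ is the map $\Phi$ over $W/U_{l+1}$.

The map $\Phi_l$ acts on a space of dimension at most $r^2$. Its norm is at most $K$, and its spectral radius is at most $\rho_l$. Unitary triangularization then gives $\|e^{v\Phi_l}\|\le K(1+v)^{r^2}e^{\rho_lv}$, uniformly in the modules.

By Lemma \ref{lem:semigroup}, $c'\le h-\rho_lv/L$ on $U_l$. Consequently,
\[
e^{-hL}e^{\rho_lv}\,|\mu|_{U_l}^2\le\Gamma_s(\mu)~.
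\]
Summing over $l$ and $h$ completes the proof.
\end{proof}

\end{document}
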